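\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pk}{peak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{ex}{Example}

\title{Unavoidably Large Intermediate Hulls in Dichotomic Search\\ with Four or More Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dichotomic search finds the nondominated extreme points of a multi-objective integer programme one at a time, and keeps their convex hull. We construct outcome sets in general position for which no order of discovery keeps this hull small. For every fixed number $p\ge4$ of objectives, we give instances with $N$ points and $O(N^{3/2})$ facets on which every order passes through a hull with $\Omega(N^2)$ facets. This is the largest size possible for $p=4$, and nothing of the kind occurs for $p\le3$. For fixed $p\ge21$ and $\varepsilon>0$, we give instances with only $O(N^{1+\varepsilon})$ facets on which every order passes through $\Omega(N^{\lfloor(p-17)/2\rfloor-\varepsilon})$ facets. This exponent is within $9+\varepsilon$ of that of the upper bound theorem. The bounds count faces, and they apply to implementations that list the facets after each new point.
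\end{abstract}

\section{Introduction}

When the single-objective version of a problem is easy, its nondominated extreme points are usually computed from weighted sum problems whose weights are read off the points found so far. For two objectives this is the dichotomic scheme of \citet{AN}. \citet{PKL} extend it to any number $p$ of objectives. Their algorithms keep the convex hull of a set $S$ of known points, select an unexplored facet, optimize along its normal, and add the result to $S$ if it lies beyond the facet. In their experiments the hull computation becomes much more costly between $p=3$ and $p=4$. The choice of the facet is left open. One may therefore hope for a rule under which the hull never becomes much larger than the final one, at least for data in general position. We show that no such rule exists for $p\ge4$.

We consider programmes
\[
\min\{Cx : Ax=b,\ x\geqq0,\ x\text{ integer}\}\tag{MOIP}
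\]
with a finite outcome set $Y\subset\Z^p$. Every set $Y=\{y^1,\dots,y^N\}$ of positive integer vectors occurs. For example, take the $N\times N$ assignment problem with cost vectors $y^1,\dots,y^N$ in the first row and zero costs elsewhere. A face of a polytope is \emph{nondominated} if it is the set of minimizers of $\lambda^Ty$ for a strictly positive weight $\lambda$.

\begin{Def}
A finite set $Y$ of positive integer vectors in $\R^p$ is \emph{regular} if it is the vertex set of a $p$-dimensional polytope, no hyperplane contains $p+1$ of its points, and all facets of $\conv Y$ but one are nondominated. We write $N=|Y|$, and $F$ for the number of facets. If $f(S)$ denotes the number of nondominated faces of $\conv S$, then
\[
\pk(Y):=\min_{\text{orderings }y^1,\dots,y^N\text{ of }Y}\ \ \max_{1\le j\le N} f(\{y^1,\dots,y^j\}).
\]
\end{Def}

All points of a regular set are nondominated extreme points. The upper bound theorem \citep{McM} gives $\pk(Y)=O(N^{\lfloor p/2\rfloor})$ for fixed $p$, which is linear for $p\le3$. We construct regular sets, with $N$ arbitrarily large, such that
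\begin{itemize}
\item $F=O(N^{3/2})$ and $\pk(Y)=\Omega(N^2)$, for fixed $p\ge4$ (Proposition~\ref{four});
\item $F=O(N^{1+\varepsilon})$ and $\pk(Y)=\Omega(N^{\lfloor(p-17)/2\rfloor-\varepsilon})$, for fixed $p\ge21$ and $\varepsilon>0$ (Proposition~\ref{many}).
\end{itemize}
Hence the peak can be superlinear in the final size $N+F$ exactly when $p\ge4$, and its worst-case exponent with respect to $N+F$ is $p/2-O(1)$. We do not bound the size of the coefficients.

Section~\ref{known} reviews earlier examples. Section~\ref{weights} translates the question into one about linear inequalities. The two families are constructed in Sections~\ref{sfour} and~\ref{smany}, which can be read independently. Section~\ref{algs} draws the consequences for the algorithms.

\section{Known examples and difficulties in their extension}\label{known}

For fixed $p$ and a polynomially solvable lexicographic problem, \citet{BM} and \citet{PKL} enumerate the nondominated extreme points in incremental polynomial time. The degree of the polynomial comes from the upper bound theorem. Both \citet{PKL} and \citet{Cs} refer to the convex hull literature for obstacles.

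\subsection{The examples by \citet{ABS}}

\citet{ABS} introduce \emph{dwarfing}: one inequality hides almost all faces of a complicated polyhedron. Throughout the paper we put
\[
Q(s):=(s,s^2),\qquad \phi_s(u,y):=y-2su+s^2=(y-u^2)+(u-s)^2 .
\]

\begin{ex}
Consider $\phi_s(u,y)\ge0$ and $\phi_t(u',y')\ge0$ for $s,t=1,\dots,D$. Each of the $D^2$ pairs $(s,t)$ is tight at some feasible point. After adding $y+y'\ge2D^2$, this remains true only if $s$ or $t$ is $1$ or $D$.
\end{ex}

We call such an inequality a \emph{guard}. Dwarfing gives nondegenerate polytopes that are bad for the orders in which the guard comes late, and hence for a random order.

\subsection{The examples by \citet{Br}}

The closest earlier result is that of \citet{Br}. He constructs polytopes for which removing any one vertex leaves $(N+F)^{\Omega(\sqrt p)}$ facets, so that every order is bad. These polytopes are products, and they are not simplicial. \citet{Jo} notes this, and asks whether there are simplicial polytopes all of whose placing triangulations are large compared with $N+F$.

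\subsection{Difficulty in dimension four}

For regular sets in $\R^4$, removing one well-chosen vertex is harmless. Indeed, a simplicial $4$-polytope has $N+F$ edges, so some vertex has at most $\min\{N,2(N+F)/N\}\le\sqrt{2(N+F)}$ neighbours. The facets created by its removal are spanned by these neighbours, and there are $O(N+F)$ of them. A lower bound must therefore concern a moment at which many guards are missing together. We obtain such a moment by giving inequalities two roles, as a guard in one place and as part of a guarded structure in another.

\section{From inequalities to outcome sets}\label{weights}

\begin{Def}
A \emph{system} consists of a $p$-dimensional polytope $Z\subset\R^p$ and a finite family $\mathcal C$ of affine functions, called \emph{constraints}, that are all positive at some common boundary point of $Z$. A point of $Z$ is \emph{feasible} if no constraint is negative there. Two constraints are \emph{adjacent} if they vanish at a common feasible point.
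\end{Def}

The points of $Z$ will play the role of weights. We denote by $\mathcal A$ the family of affine functions that define the facets of $Z$.

\begin{Lem}\label{transfer}
Let a system and a compact subset $W$ of the interior of $Z$ be given. There are arbitrarily small perturbations $c\mapsto\tilde c$ of $\mathcal C\cup\mathcal A$ that define a simple polytope and admit a regular set $Y=\{y^c:c\in\mathcal C'\}$, $\mathcal C'\subseteq\mathcal C\cup\mathcal A$, with the following properties.
\begin{enumerate}
\item The facets of $\conv Y$ correspond to the vertices of the simple polytope. The $p$ functions $c$ that belong to a facet vanish at a common feasible point of the original system.
\item If $\tilde c$ is the only perturbed function that is negative at some point, then $c\in\mathcal C'$.
\item Let $S\subseteq Y$ and $\xi\in W$, with $\tilde c(\xi)\ge0$ for all $y^c\in S$. Then the points $y^c\in S$ with $\tilde c(\xi)=0$, if there are any, are the vertices of a nondominated face of $\conv S$.
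\end{enumerate}
\end{Lem}

\begin{proof}
Choose rational perturbations such that any $p+1$ of the functions $\tilde c$ are linearly independent. They define a simple polytope $P$. Let $\mathcal C'$ index its facets, so that (2) holds. By compactness, if the perturbation is small enough, functions whose perturbations vanish together on $P$ vanish together at a feasible point.

All constraints are positive at a point of some facet of $Z$, and $W$ stays away from this facet. Hence there is a linear form $e$ with a unique minimizer $o$ on $P$ and with $e(o)<\min_We$. Take a rational interior point $\xi_0$ of $P$ so close to $o$ that $e(\xi-\xi_0)>0$ for all $\xi\in W$ and all vertices $\xi\ne o$. Take a rational basis $e_1,\dots,e_p$ of linear forms so close to $e$ that $\lambda(\xi):=(e_j(\xi-\xi_0))_j$ is strictly positive for these $\xi$. Define $y^c$ by
\[
\tilde c(\xi)/\tilde c(\xi_0)=1+\lambda(\xi)^Ty^c\qquad\text{for all }\xi .
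\]
This identity gives (3). The points $y^c$ are in general position. Their convex hull is a linear image of the polar of $P-\xi_0$, and its inner facet normals are the vectors $\lambda(\xi)$ for the vertices $\xi$ of $P$. This gives (1), and $Y$ is regular after a translation and a scaling.
\end{proof}

The next lemma will limit the adjacencies among constraints that have two roles.

\begin{Lem}\label{halves}
Let $X\subset\R^d$ be finite, and let $\Phi(x)=\sum_j\Phi_j(x_j)$, where $\Phi_j$ is strictly convex on the $j$-th coordinates of $X$. If $x$ and $x'$ both minimize $\Phi$ on $X$, then one can choose a closed half $I_j$ of each segment $[x_j,x'_j]$ such that $\prod_jI_j$ contains no point of $X$, except possibly its corner with all coordinates in $\{x_j,x_j'\}$.
\end{Lem}

\begin{proof}
Let $I_j$ be the half at an endpoint with the smaller value of $\Phi_j$. On $I_j$ we have $\Phi_j\le(\Phi_j(x_j)+\Phi_j(x'_j))/2$, strictly except at that endpoint. Summing over $j$ gives the claim.
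\end{proof}

\section{Instances with four objectives}\label{sfour}

\subsection{A gadget}

The gadget lives in $\R^4$, with coordinates $w=(u,y)$ and $w'=(u',y')$. It places small copies of one polygon at the vertices of another, an idea taken from the projected products of polygons of \citet{Zi}.

Let $D$ be a large multiple of $16$, and $J:=2D^2$. We choose successively $L$ large, $H$ large and $\eta>0$ small. Put $K:=L^{3/2}$ and $s_i:=K+iL$. For $x=1,\dots,D$ define the affine bijection
\[
X_x(w):=H\bigl(-\phi_x(w),\ \phi_x(w)+(u-x)/2\bigr).
\]
It maps $Q(x)$ to $0$, and
\begin{equation}\label{lin}
\phi_s(X_x)=H\bigl((1+2s)\phi_x(w)+(u-x)/2\bigr)+s^2 .
\end{equation}
For $x,i,t\in\{1,\dots,D\}$ the gadget has the following constraints.
\[
\begin{array}{lll}
\text{rows:}&\phi_{\eta t}(X_x)&\text{(block $R_x$)}\\
\text{near columns:}&\phi_{-J-i+\eta t}(w')&\text{(block $C_i$)}\\
\text{far columns:}&\phi_{s_i+\eta t}(w')&\text{(block $C'_i$)}\\
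\text{caps $(x,t)$:}&\phi_{-J-t}(w'-X_x)-1/2&\text{(block $G_x$)}\\
\text{keys $(x,i)$:}&\phi_{s_i}(X_x)-L^2/2\\
\text{auxiliary:}&A_x:=\phi_0(X_x)+\phi_{2K}(w')-2K^2,&A'_x:=2\phi_{-J}(w')-\phi_{-1}(X_x)+1 .
\end{array}
\]
A \emph{block} consists of the $D$ constraints obtained by varying $t$. Rows and keys depend only on $w$ and increase with $y$. Columns depend only on $w'$ and increase with $y'$. We call these constraints \emph{one-sided}. The others increase strictly with both $y$ and $y'$.

Caps and keys are the guards. The cap $(x,i)$ guards the blocks $R_x$ and $C_i$, and the key $(x,i)$ guards the blocks $G_x$ and $C'_i$. Given a guard and a member of each of its two blocks, a \emph{witness} is a point where the guard is negative, the two members vanish and have independent gradients, and all other constraints are positive. After a small perturbation of the constraints there is still a witness nearby.

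\begin{Lem}\label{gadget}
All witnesses exist. Only $O(D^3)$ pairs of constraints vanish at a common point of $\R^4$ where no constraint is negative.
\end{Lem}

\begin{proof}
In estimates of values, $o(1)$ refers to $\eta\to0$, and constants may depend on $D$ (also on $L$ in estimates involving $H$). In counts, constants are absolute.

By \eqref{lin}, a constraint with index $x$ is a function of $w'$ that does not involve $H$, plus a term $H(\alpha\phi_x(w)\pm(u-x)/2)$ with $\alpha\ge1$. If $X_{x'}$ is bounded independently of $H$ for some $x'\ne x$, then $w=Q(x')+O(1/H)$, and
\begin{equation}\label{far}
H\bigl(\alpha\phi_x(w)\pm(u-x)/2\bigr)\ge H/2-O(1).
\end{equation}

\emph{Witnesses.} For the cap $(x,i)$ take $X_x=Q(\eta t)$ and $w'=Q(-J-i+\eta t')$. Exactly the required row and column vanish, and the other members of $R_x$ and the other columns are positive. Up to $o(1)$, the cap $(x,j)$ equals $(i-j)^2-1/2$, the key $(x,j)$ equals $s_j^2-L^2/2$, and we have $A_x=(2K+J+i)^2-2K^2$ and $A_x'=2i^2$.

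For the key $(x,i)$ take $w'=Q(s_i+\eta t')$ and $X_x=w'-Q(-J-t)-(0,1/2)$. The cap $(x,j)$ equals $(t-j)^2$, and the key $(x,j)$ equals $((i-j)^2-1/2)L^2+O(K)$. The rows of $R_x$ and $A'_x$ equal $s_i^2+O(K)$, and $A_x=2i^2L^2+O(1)$.

In both cases the constraints with another index than $x$ are positive by \eqref{far}. The two gradients are independent, since exactly one of the two members depends on $y$.

\emph{Pairs.} Call a block member \emph{inner} if $1<t<D$, and a key inner if $1<i<D$. There are $O(D^2)$ constraints, and $O(D)$ of them are not inner. Pairs with the same index $x$ or in the same column block number $O(D^3)$. So we consider only the other pairs of inner constraints.

If $\phi_s(a,b)=\gamma$ and $\phi_{s\pm d}(a,b)\ge\gamma$, then $|a-s|\le d/2$ and $\gamma-d^2/4\le b-a^2\le\gamma$. Thus the vanishing of an inner constraint has the following consequences:
\[
\begin{array}{ll}
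\text{column in $C_i$ or $C_i'$:}&w'=Q(-J-i)+o(1)\text{ or }w'=Q(s_i)+o(1),\text{ respectively};\\
\text{row in $R_x$:}&X_x=o(1);\\
\text{key $(x,i)$:}&X_x=(a,a^2+\gamma),\quad|a-s_i|\le L/2,\quad L^2/4\le\gamma\le L^2/2;\\
\text{cap $(x,t)$:}&w'-X_x=(-a,a^2+\gamma),\quad|a-J-t|\le1/2,\quad1/4\le\gamma\le1/2 .
\end{array}
\]

\emph{Two different indices $x,x'$.} Suppose that a row or key with index $x'$ vanishes. By \eqref{far}, the rows and keys with index $x$ are positive. So are the inner caps, because the near columns imply $\phi_{-J-t}(w')\ge-1$. If two caps vanish, then $X_x-X_{x'}=O(1)$, whereas the coordinates of this vector sum to $H(x'-x)/2$. So there is no such pair.

\emph{A row in $R_x$ and a column.} A column in $C_i$ would make the cap $(x,i)$ negative, and a far column would make $A_x$ negative. So there is no such pair.

\emph{The cap $(x,t)$ and a column.} A column in $C'_i$ would give $X_x=Q(s_i)+O(1)$ and make the key $(x,i)$ negative. For a column in $C_i$, put $b:=J+i$. Then $X_x=(a-b,b^2-a^2-\gamma)+o(1)$. The rows give $a<b$, and $A'_x\ge0$ gives $(b-a)(a+b-2)\le2D^2+1$. Hence $0<b-a<1$ and $|i-t|\le1$. Each cap thus has $O(D)$ partners.

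\emph{The key $(x,i)$ and a column,} with $w'=Q(s)+o(1)$. Up to $o(1)$, the cap $(x,1)$ equals
\[
s^2-a^2-\gamma+2(J+1)(s-a)+(J+1)^2-1/2 .
\]
This is negative unless the column is far and $s>a$. In that case $0\le A_x=2K(a-s)+O(L^2)$, so $s-a=O(\sqrt L)$ and $s=s_i$. Each key thus has $O(D)$ partners.
\end{proof}

\subsection{Gluing eight gadgets}

We want many rows and columns to be keys of another gadget. We first put keys on both sides. Take a second copy of the gadget in which $w$ and $w'$ are exchanged, and substitute $(u-E,\phi_E(w))$ for $w$ and $(u'-E,\phi_E(w'))$ for $w'$ in it, with $E$ large. The two copies form a \emph{double gadget}.

Let $B'$ be a cube centred at $0$ with the witnesses of the first copy in its interior, and let $B''$ be the corresponding set for the second copy. As $E\to\infty$, the constraints of each copy stay bounded on its own set and grow like $E^2$ on the other set. So all witnesses survive. Let $B:=\conv(B'\cup B'')$, and let $B^+$ be obtained from $B$ by allowing $y$ and $y'$ to increase. At every point of $B^+$, all constraints of one of the copies are positive. Hence only $O(D^3)$ pairs vanish at a common point of $B^+$ where no constraint is negative.

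We scale the one-sided constraints to the forms $y-2au+b$ and $y'-2a'u'+b'$, and call $a$ and $a'$ their \emph{slopes}. Each of the two sides has the following properties.
\begin{itemize}
\item The constant term is a strictly convex function of the slope. Indeed, at a suitable witness any given constraint is the only nonpositive one of its side.
\item The constraints form $2D$ \emph{groups} of size $2D$. A \emph{row group} consists of the rows and keys with one index $x$. A \emph{column group} is $C_{2j-1}\cup C_{2j}$ or $C'_{2j-1}\cup C'_{2j}$.
\item The groups form three disjoint \emph{runs}. A run is a sequence of consecutive intervals of equal length, each containing the slopes of one group. For row groups this follows from \eqref{lin}, which gives the slopes $x-1/(4+8s)$ before the shift by $E$.
\end{itemize}
On each side, label the constraints by $(j,t)\in\Z_{2D}^2$, where $j$ indicates the group and is even exactly for row groups. Let each block occupy one of the ranges $1\le t\le D$ and $D<t\le2D$, and let the key $(x,i)$ have $t=i$.

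Take four double gadgets, indexed by $g\in\Z_4$. We \emph{match} the constraint $(j,t)$ on the $w$-side of $g$ with the constraint $(2j+t,3j+2t)$ on the $w'$-side of $g-1$. The inverse map is $(j,t)\mapsto(2j-t,-3j+2t)$. This has two consequences.
\begin{enumerate}
\item[(M1)] Any two groups on matched sides contain exactly one matched pair.
\item[(M2)] In every row or column block, $D/4$ members are matched with keys, and no block is guarded by two of these keys.
\end{enumerate}
For (M2), note that the $D/2$ even values of $t$ in a block lead to distinct row groups. Their new second labels run once through a residue class modulo $4$, so $D/4$ of these labels lie in $\{1,\dots,D\}$.

We now merge each matched pair into one constraint. Identify $\R^4$ with $\{(\mu_0,\dots,\mu_3,z):\sum_g\mu_g=1\}$, and let $\nu_g$ be the point with $\mu_g=1$ and all other coordinates zero. Choose $\Lambda$ large and then $\rho>0$ small. With $P_g:=\mu_{g+1}+\Lambda^2\mu_{g+2}$, the double gadget $g$ receives the affine coordinates
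\[
u_g:=\mu_{g+2}/\rho,\qquad y_g:=P_g/(\Lambda\rho^2),\qquad u'_g:=z/\rho,\qquad y'_g:=P_{g+1}/\rho^2 .
\]
Let $B_g$ be the set $B$ in these coordinates, and $Z:=\conv(B_0\cup\dots\cup B_3)$. This polytope has $O(1)$ vertices, and hence $O(1)$ facets. The constraints of $g$ that are not one-sided are kept, multiplied by $\rho^2$. A matched pair $y-2au+b$, $y'-2a'u'+b'$ of $g$ and $g-1$ is replaced by
\begin{equation}\label{merge}
P_g+\Lambda\rho^2\bigl(b(\mu_g+\sqrt\rho)-2au_g\bigr)+\rho^2\bigl(b'(\mu_{g-1}+\sqrt\rho)-2a'u'_{g-1}\bigr).
\end{equation}
The constraints \eqref{merge} form \emph{page} $g$, and they belong to both $g$ and $g-1$.

\begin{Lem}\label{glued}
These data form a system with $O(D^3)$ adjacent pairs. All witnesses exist for this system, in the interior of $Z$.
\end{Lem}

\begin{proof}
Estimates of values now refer to $\rho\to0$. On bounded sets, \eqref{merge} tends to $P_g$, and the other constraints of $g$ tend to positive combinations of $P_g$ and $P_{g+1}$. So all constraints are positive on the segment $\mu_0=\dots=\mu_3=1/4$, $0\le z\le1$, which starts in $Z$ and leaves it. Thus we have a system. Moreover $B_g$ shrinks to $\nu_g$, and on $B_g$ the constraints that do not belong to $g$ are bounded below by a positive number independent of $\rho$.

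Consider points whose coordinates $u_g,y_g,u'_g,y'_g$ stay bounded. They tend to $\nu_g$ and satisfy $u_{g+1}=-u_g/\Lambda^2+o(1)$. There, the constraints of pages $g$ and $g+1$, divided by $\Lambda\rho^2$ and $\rho^2$ respectively, differ from their originals in $g$ by
\begin{equation}\label{err}
-2a'u'_g/\Lambda+o(1)\qquad\text{and}\qquad 2au_g/\Lambda+o(1).
\end{equation}
Hence all witnesses survive. It also follows that the constraints belonging to $g$ are $O(\rho^2)$ on $B_g$.

\emph{Pairs that are not in a common page.} Let the two constraints vanish at a feasible point $\xi=\sum_g\alpha_g\xi_g$, written as a convex combination with $\xi_g\in B_g$. Then $\alpha_g=O(\rho^2)$ unless both belong to $g$. So both belong to some $g$, which is unique, and $\alpha_g=1-O(\rho^2)$. Consequently $u_g$ and $u'_g$ differ by $o(1)$ between $\xi$ and $\xi_g$. The functions $y_g$ and $y'_g$ lie between $-O(1)$ and $O(\rho^{-2})$ on $Z$. So at $\xi$ they are bounded, and at least their values at $\xi_g$ minus $o(1)$.

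In the coordinates of $g$, the point $\xi$ is therefore within $o(1)$ of $B^+$. The errors \eqref{err} are as small as we wish, since $u_g$ and $u'_g$ are bounded independently of $\Lambda$. By Farkas' lemma, an infeasible set of linear inequalities remains infeasible after a small change of its right-hand sides. Hence the pair is one of the $O(D^3)$ pairs of the double gadget.

\emph{Pairs in one page.} We have $\mu_g+\sqrt\rho>0$ on $Z$ for all $g$. So at any point of $Z$, the value \eqref{merge} is a strictly convex function of $a$ plus a strictly convex function of $a'$. Constraints that vanish at a feasible point minimize it over the page.

Say that two constraints are \emph{apart} on a side if neither group is among the first or last five of its run, and the groups are in different runs or at least six places from each other. Each half of the segment between their slopes then contains a whole third group. If this holds on both sides, then (M1) contradicts Lemma~\ref{halves}. Only $O(D^3)$ pairs fail to be apart on some side.
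\end{proof}

\subsection{The lower bound}

\begin{prop}\label{four}
For every fixed $p\ge4$ there are arbitrarily large regular sets $Y\subset\Z^p$ with $F=O(N^{3/2})$ and $\pk(Y)=\Omega(N^2)$.
\end{prop}

\begin{proof}
For $p=4$, apply Lemma~\ref{transfer} to the system of Lemma~\ref{glued}, with $W$ a compact neighbourhood of the witnesses. We identify constraints with their points. Every guard is in $Y$ by Lemma~\ref{transfer}(2), so $N=\Theta(D^2)$. The simplicial polytope $\conv Y$ has $N+F$ edges, so $F=O(D^3)$.

For $p>4$, take the product of the perturbed system with $[-1,1]^{p-4}$, and apply Lemma~\ref{transfer} again with $W\times\{0\}$. The feasible set is a simple polytope with $O(D^3)$ vertices, so the same bounds hold. In both cases the witnesses survive.

Fix an ordering of $Y$. A block is \emph{sparse} for a prefix $S$ if fewer than $D/8$ of its members are in $S$. Initially all blocks are sparse. At the end none is, because every block contains at least $D/4$ guards. A constraint lies in at most two blocks. So for some prefix $S$ the number of sparse blocks is $D/16$ or $D/16-1$.

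Call a guard \emph{open} if it is not in $S$ and neither of the blocks it guards is sparse. By (M2), a sparse row or column block contains at least $D/4-D/8-D/16=D/16$ open keys. A sparse block $G_x$ contains at least $D-D/8-D/16$ open caps, unless $R_x$ is sparse too. This exception concerns at most half of the sparse blocks. A guard lies in at most one block, so there are $\Omega(D^2)$ open guards.

The blocks of an open guard provide at least $(D/8)^2$ pairs of members of $S$. By Lemma~\ref{transfer}(3), the witness of such a pair makes it a nondominated edge of $\conv S$. The pair determines the double gadget and the guard. Hence $f(S)=\Omega(D^4)$.
\end{proof}

\section{Instances with many objectives}\label{smany}

We now hide products of $r$ polygons, at almost linear cost. Fix integers $r,k\ge2$. Let $D$ be a large integer, and put $n:=D^k$, $m:=D^{k-1}$ and $\delta:=1/(2r)$. Constants in counts depend only on $r$ and $k$.

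\subsection{Guards of many shapes}

A \emph{shape} is a vector $\kappa\in\{0,\dots,k-1\}^r$ with sum $k$. It has at least two nonzero entries. We write $w_j=w_j(\kappa):=D^{2\kappa_j}$. Divide $[0,1]^r$ into $n$ boxes with sides $D^{-\kappa_j}$, and let $\Gamma_\kappa$ be the set of their centres. Let $\Gamma$ be the set of centres of the $m$ equal parts of $[0,1]$; its elements are called \emph{positions}. For $s\in\Gamma_\kappa$ put
\[
g_{\kappa,s}(u,h,\theta):=\sum_jw_j\bigl(h_j+(u_j-s_j)^2\bigr)-\theta .
\]
These functions will guard the $r$ families $h_i+(u_i-t)^2$, $t\in\Gamma$. The use of boxes of equal volume and many shapes, encoded by half-spaces, is close to the construction of \citet{PT} for $\varepsilon$-nets. The following lemma implies that only similar shapes are tight together.

\begin{Lem}\label{shapes}
Let $\theta>0$, let $h_j\le(1+\delta)\theta/r$ for all $j$, and let $\sum_jw_jh_j\ge(1-\delta)\theta$ for all shapes. Let $K_j$ be the largest integer in $\{0,\dots,k-1\}$ with $D^{2K_j}h_j\le\theta$. Then $\sum_jK_j<k+r$, and every shape with $\sum_jw_jh_j\le2\theta$ satisfies $\kappa_j\le K_j+2$ for all $j$.
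\end{Lem}

\begin{proof}
If $\sum_jK_j\ge k+r$, then some shape has $\kappa_j\le\max\{K_j-1,0\}$ for all $j$. For this shape,
\[
\sum_jw_jh_j\le r\theta/D^2+(r-2)(1+\delta)\theta/r<(1-\delta)\theta,
\]
a contradiction. Next, a shape with $\kappa_j=k-1$ shows that $m^2h_j\ge-D^2\theta$. Hence $w_jh_j\ge-D^2\theta$ for all shapes and all $j$. If the sum is at most $2\theta$, each term is therefore at most $D^4\theta$.
\end{proof}

\subsection{Units and pages}

Let $\omega$ be the number of shapes, and $V:=(r-1)\omega+1$. A \emph{label} is an element of $\{1,\dots,V\}$, and a \emph{basis} is a set $\beta=\{\beta_1<\dots<\beta_r\}$ of labels. A \emph{unit} is a tuple
\[
U=(\sigma_U,a_U,\beta_U,\beta_U^-,\kappa_U^-)
\]
consisting of a \emph{type} in $\Z_3$, a label, two bases and a shape. The $V$ units that differ only in their label form a \emph{class}.

An ordered pair $(U,T)$ of units is a \emph{page} if $\sigma_T=\sigma_U+1$, $\beta_T^-=\beta_U$ and $a_U\in\beta_T$. Its shape is $\kappa_T^-$, and its \emph{family} is the index $i$ with $a_U=\beta_{T,i}$. There are $O(1)$ units, and two pages have at most one unit in common.

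There will be one constraint for each unit $U$, shape $\kappa$ and centre $s\in\Gamma_\kappa$. We assign it to a page $(U,T)$ of shape $\kappa$ and give it a position $t$. All these choices are uniform and independent. The constraint will act as the guard $g_{\kappa,s}$ for $U$, and as the member $t$ of family $i$ for $T$. We view a page as a subset of the grid $\Gamma_\kappa\times\Gamma$.

\begin{Lem}\label{random}
The choices can be made so that the following holds.
\begin{enumerate}
\item For each page, every axis-parallel box with at least $n$ grid points contains at least two of its constraints, and every box with at most $8^{r+1}n$ grid points contains $O(D)$ of them.
\item Let $T$ be a unit. For each shape $\kappa$, let a page $(T,T_\kappa)$ of that shape and a set $\Sigma_\kappa$ of at least $m/2$ positions be given. Call $a\in\Gamma^r$ \emph{free} if every constraint $(T,\kappa,s)$ with $\sum_jw_j(a_j-s_j)^2\le4r^2+1$ lies in the page $(T,T_\kappa)$ and has its position in $\Sigma_\kappa$. Then every product of $r$ sets of at least $m/2$ positions contains $\Omega(m^r)$ free points.
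\end{enumerate}
\end{Lem}

\begin{proof}
(1) The count for a box with $q$ grid points is a sum of independent indicators with mean $\Theta(qD/n)$. By Chernoff's bound each assertion fails with probability $e^{-\Omega(D)}$, and there are $D^{O(1)}$ boxes.

(2) Each $a$ involves $O(1)$ constraints, so it is free with probability $\Omega(1)$. Each constraint is involved in $O(m^r/n)$ points, because $D^{\kappa_j}\le m$. A function of $\ell$ independent variables, each of which can change it by at most $d$, falls below its mean by $z$ with probability at most $\exp(-2z^2/(\ell d^2))$ \citep{McD}. With $\ell=\omega n$, the number of free points is less than half its mean with probability $e^{-\Omega(n)}$. There are only $2^{O(m)}$ choices of the data, and $m=n/D$.
\end{proof}

\subsection{The system}

For each type $\sigma$ we use variables $x^\sigma\in\R^r$, $\theta^\sigma\in\R$ and $\pi^\sigma\in\R^5$. We regard $\pi^\sigma$ as a linear functional on the polynomials spanned by $1,\iota,\iota^2,b,b^2$, and write $\mu^\sigma:=\pi^\sigma(1)$. We impose $\sum_\sigma x^\sigma=0$ and $\sum_\sigma\mu^\sigma=1$. The resulting space has dimension $2r+17$. The vector $x^\sigma$ will carry $h$ for the units of type $\sigma$ and $u$ for those of type $\sigma+1$. The other variables separate the units.

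Let $v(a):=(1,a,\dots,a^{r-1})$. The vectors $v(\beta_1),\dots,v(\beta_r)$ are independent for every basis $\beta$. Number the bases by distinct integers $\#\beta$, and choose distinct numbers $\iota_U$ with $|\iota_U-a_U|\le1/m$. Define $\bar x_U$ by $\ip{v(\beta^-_{U,j}),\bar x_U}=1/w_j(\kappa_U^-)$ for all $j$.

After $D$, we choose successively $M$, $\Lambda$ and $B$ large. For a unit $U$ of type $\sigma$ put
\begin{align*}
e^U&:=\pi^\sigma\bigl((\iota-\iota_U)^2\bigr)+\pi^{\sigma+1}\bigl((b-\#\beta_U)^2\bigr),\\
q^U_j&:=\ip{v(\beta_{U,j}),x^\sigma}+BM\Bigl(e^U+\pi^{\sigma-1}\bigl((\iota-\beta_{U,j})^2\bigr)\Bigr),\\
\theta^U&:=\theta^\sigma+rBM\bigl(e^U+V^2\mu^{\sigma-1}\bigr)-\Lambda^{-1}\ip{v(a_U),x^{\sigma+1}},\\
u^U_j&:=B^{-1/2}\ip{v(\beta_{U,j}),-x^{\sigma+1}-B\mu^\sigma\bar x_U},\\
\hat u^U_j&:=B^{-1/2}\ip{v(\beta_{U,j}),x^{\sigma-1}-B\mu^\sigma\bar x_U}.
\end{align*}
The constraint $(s,t)$ of a page $(U,T)$ of shape $\kappa$ and family $i$ is
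\begin{equation}\label{con}
\begin{split}
c:={}&\sum_jw_j\bigl(q_j^U-2s_ju_j^U+(\mu^\sigma+B^{-1})s_j^2\bigr)-\theta^U+\frac{B}{4rV^2}\,\pi^{\sigma+1}\bigl((\iota-\iota_T)^2\bigr)\\
&+\Lambda^{-1}\bigl((\mu^{\sigma+1}+B^{-1})t^2-2t\hat u_i^T\bigr).
\end{split}
\end{equation}

The \emph{window} of a unit $R$ of type $\sigma$ is the image of $\{(u,q)\in[0,1]^r\times[-1,4r+1]^r\}$ under the following affine map.
\begin{itemize}
\item $\pi^\sigma$ is evaluation at $(\iota,b)=(\iota_R,\#\beta_R^-)$, and $\pi^{\sigma\pm1}=0$.
\item $\ip{v(\beta_{R,j}),x^\sigma}=q_j$ and $\ip{v(\beta_{R,j}),x^{\sigma-1}-B\bar x_R}=\sqrt B\,u_j$ for all $j$.
\item $\theta^\sigma$ is such that $\theta^R=4r^2$. Further, $\theta^{\sigma-1}=\sum_jw_j(\kappa_R^-)\ip{v(\beta^-_{R,j}),x^{\sigma-1}}$ and $\theta^{\sigma+1}=0$.
\end{itemize}
On a window we write $h_j:=q_j-u_j^2$. Let $W$ be the union of the windows, and $Z:=\conv W+[-B^{-2},B^{-2}]^{2r+17}$ in any fixed affine coordinates. The polytope $Z$ has $O(1)$ facets. From now on, estimates of values refer to $B\to\infty$ and are uniform.

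\begin{Lem}\label{windows}
Let $c$ be as in \eqref{con}.
\begin{enumerate}
\item On the window of $U$ we have $c=g_{\kappa,s}(u,h,4r^2)+o(1)$.
\item On the window of $T$ we have $c=\Lambda^{-1}(h_i+(u_i-t)^2)+o(1)$.
\item On the window of $R\ne U$, the functions $q_j^U/B$ and $\theta^U/B$ tend to constants $H_j^U(R)$ and $\Theta^U(R)$, and $c/B$ tends to
\[
\bar c(R)=\sum_jw_jH^U_j(R)-\Theta^U(R)+P(R).
\]
Here $P(R)\in[0,\delta/2]$ depends only on $R$ and the page. If $R\ne T$, then $\bar c(R)\ge c_0>0$. The numbers $c_0$ and $H_j^U(R)$ do not depend on $\Lambda$.
\item We have $\Theta^U(R)\ge1$ and $H^U_j(R)\le(1+\delta/2)\Theta^U(R)/r$. If $(R,U)$ is a page of family $j$, then $H_j^U(R)\le\Theta^U(R)/m^2$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $\sigma=\sigma_U$. On the window of $U$, the vector $x^\sigma$ is bounded and $\pi^{\sigma+1}=0$. So $q^U=q$, $u^U=u+o(1)$ and $\hat u^T=o(1)$, which gives (1).

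On the window of $T$, the vector $x^{\sigma+1}$ is bounded and $\mu^\sigma=e^U=0$. So $u^U=o(1)$, $\hat u^T=u$ and $\sum_jw_jq_j^U-\theta^U=q_i/\Lambda$, which gives (2).

On all windows, $u^U$ and $\hat u^T$ are $O(\sqrt B)$. This gives the formula in (3), where $P(R)=(\iota_R-\iota_T)^2/(4rV^2)$ if $R$ has type $\sigma+1$, and $P(R)=0$ otherwise. There are three cases. In them we drop $U$ and $R$ from the notation, and $O(1)$ is independent of $M$ and of $\Lambda\ge1$.
\begin{itemize}
\item $R$ has type $\sigma$, or type $\sigma+1$ with $\beta_R^-\ne\beta_U$. Then $e^U>0$, $H_j=Me^U+O(1)$ and $\Theta=rMe^U+O(1)$. Since $\sum_jw_j>r$, the claims hold for large $M$.
\item $R$ has type $\sigma+1$ and $\beta_R^-=\beta_U$. Then $H_j=1/w_j(\kappa_R^-)\le1$ and $\Theta=r$. The numbers $w_jH_j$ have product $1$, so their sum is at least $r$. Moreover $P(R)>0$ if $R\ne T$.
\item $R$ has type $\sigma-1$. Then $H_j=M(\iota_R-\beta_{U,j})^2+O(1)$ and $\Theta=rMV^2+O(1)$. All the squares are at most $V^2$, and at most one is less than $1/4$. Two of the $w_j$ are at least $D^2$, so $\bar c(R)\ge M(D^2/4-rV^2)-O(1)$. If $(R,U)$ is a page of family $j$, then the $j$-th square is at most $1/m^2$. Again the claims hold for large $M$.\qedhere
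\end{itemize}
\end{proof}

All constraints are positive at an average of one point from each window. Decreasing the variables $\theta^\sigma$ increases them and leads out of $Z$. So we have a system. We choose $\Lambda$ so that $\Lambda c_0$ exceeds all numbers $H_j^U(R)$.

\begin{Lem}\label{degree}
Every constraint is adjacent to $O(D^{4r+1})$ others.
\end{Lem}

\begin{proof}
\emph{Pairs in one page.} On $Z$ we have $\mu^\sigma+B^{-1}>0$ for all $\sigma$. So \eqref{con} is a sum of strictly convex functions of $s_1,\dots,s_r,t$. Suppose that two adjacent constraints differ by $d_1,\dots,d_{r+1}$ grid steps. The box of Lemma~\ref{halves} has at least $\prod_j((d_j+1)/2)$ grid points, so $\prod_j(d_j+1)<2^{r+1}n$ by Lemma~\ref{random}(1). Round each $d_j+1$ up to a power of two. This shows that the partners of a given constraint lie in $O(\log^{r+1}n)$ boxes with at most $8^{r+1}n$ grid points each. There are thus $O(D^2)$ partners.

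\emph{Pairs in different pages.} Let two such constraints vanish at a feasible point $\xi=\sum_R\alpha_R\xi_R+O(B^{-2})$, where the sum is a convex combination and $\xi_R$ lies in the window of $R$. The last term changes the constraints by $O(1/B)$. By Lemma~\ref{windows}, $\alpha_R=O(1/B)$ unless $R$ is a unit of both pages. So the pages have a common unit $U$, and the numbers $\gamma_R:=B\alpha_R$, $R\ne U$, are bounded. Let $(u,h^0)$ be the parameters of $\xi_U$, and put
\[
h:=h^0+\sum_{R\ne U}\gamma_RH^U(R),\qquad\theta:=4r^2+\sum_{R\ne U}\gamma_R\Theta^U(R).
\]
Since $h_j^0\le4r+1$, Lemma~\ref{windows}(4) gives $h_j\le(1+\delta/2)\theta/r$.

On a page $(U,T)$ we have $c(\xi)=g_{\kappa,s}(u,h,\theta)+P+o(1)$, where $P\in[0,\delta\theta/2]$ depends only on the page. For each shape, the centre nearest to $u$ has $\sum_jw_j(u_j-s_j)^2\le r/4$. As $r\le\delta\theta/2$, feasibility gives $\sum_jw_jh_j\ge(1-\delta)\theta$. So Lemma~\ref{shapes} applies, and every vanishing constraint of the page has $\kappa_j\le K_j+2$.

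Such a constraint also minimizes $c(\xi)$ over its page. Apply Lemma~\ref{random}(1) to $D$ consecutive centres, including the one nearest to $u$, and to all positions. It yields a member of the page with $\sum_jw_j(u_j-s_j)^2\le D^2+r$. Hence a vanishing constraint satisfies
\begin{equation}\label{close}
|u_j-s_j|\le2D^{1-\kappa_j}\qquad\text{for all }j .
\end{equation}

On a page $(U',U)$ of family $i$ we have
\[
c(\xi)=\Lambda^{-1}\bigl(h_i^0+(u_i-t)^2\bigr)+\sum_{R\ne U,U'}\gamma_R\bar c(R)+o(1).
\]
Suppose that this vanishes. Then $h_i^0\le-\Lambda c_0\sum_{R\ne U,U'}\gamma_R+o(1)$. The choice of $\Lambda$ and Lemma~\ref{windows}(4) give
\[
h_i\le\gamma_{U'}H_i^U(U')+o(1)\le(\theta-4r^2)/m^2+o(1),
\]
so $K_i=k-1$. By Lemma~\ref{random}(1), every position occurs in the page, and it occurs $O(D)$ times. Minimality thus gives $|u_i-t|\le1/m$. We give this constraint the data $\kappa_i:=k-1$ and $s_i:=t$, with $\kappa_j:=0$ and $s_j:=1/2$ for $j\ne i$. Then $\kappa_j\le K_j+2$ and \eqref{close} hold again.

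Our two constraints therefore have data $(\kappa,s)$ and $(\kappa',s')$ with
\[
\sum_j\max\{\kappa'_j-\kappa_j,0\}\le\sum_j(K_j+2-\kappa_j)\le3r .
\]
Given the first constraint and the page of the second, \eqref{close} leaves $O(D^{r+3r})$ choices for $s'$. Each corresponds to $O(D)$ constraints.
\end{proof}

\subsection{The lower bound}

\begin{prop}\label{many}
Fix $p\ge21$ and $\varepsilon>0$, and let $r:=\lfloor(p-17)/2\rfloor$. There are arbitrarily large regular sets $Y\subset\Z^p$ with $F=O(N^{1+\varepsilon})$ and $\pk(Y)=\Omega(N^{r-\varepsilon})$.
\end{prop}

\begin{proof}
Choose $k\ge\max\{2,p(4r+1)/\varepsilon\}$. If $p$ is even, multiply $Z$ by $[-1,1]$ and $W$ by $\{0\}$. Apply Lemma~\ref{transfer}, with a perturbation small enough to preserve the strict inequalities below.

On the window of $U$, take $u=s$ and $h_j=(4r^2-1/2)/(rw_j(\kappa))$. Up to $o(1)$, the constraint $(U,\kappa,s)$ equals $-1/2$. The other constraints of $U$ with this shape are at least $1/2$, and those with another shape are at least $(4r^2-1/2)D^2/r-4r^2$. All remaining constraints are positive by Lemma~\ref{windows}. So every constraint is in $Y$, and $N=\Theta(n)$. Lemma~\ref{degree} gives $F=O(nD^{p(4r+1)})=O(N^{1+\varepsilon})$.

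Fix an ordering of $Y$. For a prefix $S$, call a page \emph{dense} if its members in $S$ occupy at least $m/2$ positions. Call a unit $U$ \emph{alive} if, for some shape, all pages $(U,T)$ of that shape are dense. Initially no unit is alive, and at the end all are. One new point changes the state of at most one unit. Let $S$ be the first prefix for which all units of some class are alive. This class is unique; let it have type $\sigma$ and first basis $\beta$.

Since $V>(r-1)\omega$, there are $r$ units $U_1,\dots,U_r$ in this class that are alive through the same shape $\kappa$. Their labels, in increasing order, form a basis $\beta'$. For some label $a'$, the unit $T=(\sigma+1,a',\beta',\beta,\kappa)$ is not alive.

Each $(U_i,T)$ is a dense page of family $i$. Let $A_i$ be the set of positions that its members in $S$ occupy. On the other hand, for each shape $\kappa'$ some page $(T,T_{\kappa'})$ of that shape is not dense. Let $\Sigma_{\kappa'}$ be the set of positions that its members in $S$ do not occupy. By Lemma~\ref{random}(2), the product $A_1\times\dots\times A_r$ contains $\Omega(m^r)$ free points.

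Let $a$ be one of them. Consider the points of the window of $T$ with $u=a$ and $h\in[-\zeta,\zeta]^r$, where $\zeta:=1/(2rm^2)$. As $a$ is free, the members of $S$ in pages $(T,\cdot)$ are at least $1/2-o(1)$ there. By Lemma~\ref{windows}, all other members of $S$ are positive too, except for those that lie in a page $(\cdot,T)$ of some family $i$ and have position $a_i$. For each $i$ there is such a member.

Let $\Phi_i(h)$ be the minimum of the perturbed constraints of these members. It is negative for $h_i=-\zeta$ and positive for $h_i=\zeta$. Continuous functions $\Phi_1,\dots,\Phi_r$ with these signs on the facets of a cube have a common zero \citep{Mi}. By Lemma~\ref{transfer}(3), this zero gives a nondominated face of $\conv S$, and the positions of its vertices determine $a$. Hence $f(S)=\Omega(m^r)=\Omega(N^{r-r/k})$, and $r/k\le\varepsilon$.
\end{proof}

\section{Complexity of the algorithms}\label{algs}

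\citet{PKL} propose two algorithms. \texttt{Dummy\_Dichotomy} starts from one supported point and $p$ distant dummy points on the positive coordinate axes. \texttt{Bd\_Dichotomy} starts from the points obtained from the subproblems with $p-1$ objectives.

\begin{prop}
Let $p$ be fixed, and let $Y$ be regular with $\pk(Y)>2^p$. Assume that the dummy points are sufficiently distant. For every choice of facets, each of the two algorithms solves $O(N+F)$ weighted sum problems in its main loop, and at some iteration holds a hull with at least $2^{-p}\pk(Y)$ facets.
\end{prop}

\begin{proof}
Each weighted sum problem adds a point or confirms a facet. A confirmed facet is spanned by a face of $\conv Y$ and possibly some dummy points, so there are $O(F)$ of them.

A vertex that is not on the exceptional facet of $\conv Y$ is optimal only for strictly positive weights. So both algorithms start with at most $p$ points of $Y$, and they add the others one at a time. Since $p$ points span fewer than $2^p$ faces, one of the sets $S$ in the run has $f(S)\ge\pk(Y)$. Its nondominated faces remain faces when sufficiently distant dummy points are added. Each lies in a facet, and a facet contains at most $p$ points of $Y$.
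\end{proof}

The lower bound holds whether the hull is updated or recomputed by a static algorithm. Nondominated faces of $\conv S$ are also faces of $\conv S+\R^p_\geqq$. So the bound applies equally to the dual Benson method of \citet{BM} and to the inner approximation of \citet{Cs}.

Finally, the placing triangulation for an ordering of $Y$ contains a triangulation of the hull of every prefix. It therefore has $\Omega(\pk(Y))$ simplices. Our polytopes are thus of the kind asked for by \citet{Jo}. In dimension four, all their placing triangulations have $\Omega((N+F)^{4/3})$ simplices.

\section{Conclusion}

From four objectives on, neither general position nor a good choice of facets keeps the hulls of dichotomic search proportional to the final one. For large fixed $p$, the exponent $\lfloor p/2\rfloor$ of the upper bound theorem can be lowered by at most an additive constant, even if the final hull has almost linear size.

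These bounds do not concern methods that insert points in batches, keep the hull implicit, or walk along the final hull as \citet{AF} do. The exact exponent of the peak with respect to $N+F$ remains open. For $p=4$ it lies between $4/3$ and $2$, and for $p\ge21$ between $\lfloor p/2\rfloor-9$ and $\lfloor p/2\rfloor$.

\end{document}
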